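\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eRad}{\widehat{\mathfrak{R}}}
\newcommand{\one}{\mathbf{1}}

\title{Rademacher Bounds and Joint Densities of Stationary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for which stationary ergodic sequences the ordinary Rademacher complexity, computed along the dependent sample, bounds the generalization error. The i.i.d.\ inequality holds in the large-sample limit, for every countable bounded class, if and only if the sequence has joint densities. Mixing plays no part. For these sequences the limiting uniform error lies between a quarter of the limiting complexity and the complexity itself, and both constants are sharp. The necessary and sufficient condition of Vapnik and Chervonenkis therefore extends to them unchanged. Forecasters with memory $d$ cost a factor of order $\sqrt d$. For arbitrary ergodic sequences, only the singular part of the $\beta$-mixing coefficient enters the limiting bound.
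\end{abstract}

\section{Introduction}

A risk bound compares the loss of a prediction rule on its training data with its expected loss. Given observations $Y_1,\ldots,Y_n$ with common law $\mu$ and a class $\H$ of loss functions, the largest gap and the Rademacher complexity are
\[
\Gamma_n(\H)=\sup_{h\in\H}\Big(\int h\,d\mu-\frac1n\sum_{t=1}^n h(Y_t)\Big),
\qquad
\Rad_n(\H)=\E\sup_{h\in\H}\frac2n\sum_{t=1}^n\xi_t h(Y_t),
\]
where the $\xi_t$ are independent fair signs. For i.i.d.\ data, symmetrization (Gin\'e and Zinn, 1984; Bartlett and Mendelson, 2002) gives
\begin{equation}\label{eq:sym}
\E\Gamma_n(\H)\le\Rad_n(\H).
\end{equation}

McDonald and Shalizi (2011) propose using the same complexity for time series, with one sign for each dependent observation, and they state \eqref{eq:sym} for all stationary ergodic sequences. At finite $n$ this is false. Take the two-state chain from their paper, which switches between $0$ and $1$ with probability $0.1$, and the losses $y$ and $1-y$ of the two constant forecasts. Then $\Gamma_n=|n^{-1}\sum_tY_t-\frac12|$ and $\Rad_n=n^{-1}\E|\sum_t\xi_t|$. The chain has asymptotic variance $9/4$, so $\E\Gamma_n/\Rad_n\to3/2$. Slower chains make this ratio arbitrarily large.

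That example concerns only speed, since both sides tend to zero. Ergodicity never supplies rates, so the proposal is better judged in the limit. Both sides of \eqref{eq:sym} converge, to limits that can be positive for rich classes. \emph{For which stationary ergodic sequences do these limits satisfy \eqref{eq:sym}, whatever the class?}

We show that they are exactly the sequences with joint densities. This condition places no limit on how strong or how persistent the dependence may be. It holds for every ergodic real Gaussian sequence, and for every ergodic signal observed in independent additive noise that has a density. Under it we also prove a converse inequality, so that the uniform law of large numbers holds exactly when the empirical Rademacher complexity vanishes. This equivalence goes back to Vapnik and Chervonenkis (1971, 1981) for independent data, and fails for general ergodic data (Nobel, 1995). Our extension cannot be obtained by comparison with an independent sample: a class may have zero limiting complexity on i.i.d.\ data and yet overfit completely on a sequence with densities and the same marginal.

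\S\ref{sec:prelim} defines the limits and the conditions on the sequence. \S\ref{sec:results} gives the characterization, followed by empirical, two-sided and forecasting bounds. \S\ref{sec:discussion} relates these to earlier work and gives examples marking their limits. The remaining proofs are in the Appendix.

\section{Time Series, Complexity, and Densities}\label{sec:prelim}

We need three ingredients: the limits of the error and of the complexity, a measure of singular dependence, and a notion of memory for forecasters.

\paragraph{Notation}
Throughout, $\mathbf Y=(Y_t)_{t\in\mathbb Z}$ is stationary and ergodic, with values in a standard Borel space $\Y$ and marginal law $\mu$. We write $Y_i^j=(Y_i,\ldots,Y_j)$, $\Law(X)$ for the law of $X$, and $\mu^k$ for the product measure. A \textbf{class} is a countable, non-empty family of measurable functions $h:\Y\to[0,1]$. We identify sets with their indicators. The signs $\xi_t$ are independent of the data.

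\subsection{Limiting Error and Complexity}

Let $R(h)=\int h\,d\mu$ and $\widehat R_n(h)=n^{-1}\sum_{t\le n}h(Y_t)$. Besides $\Gamma_n=\sup_h(R(h)-\widehat R_n(h))$, we use
\[
\Gamma_n^-=\sup_{h\in\H}\big(\widehat R_n(h)-R(h)\big),
\qquad
\eRad_n=\E_\xi\sup_{h\in\H}\frac2n\sum_{t=1}^n\xi_th(Y_t).
\]
Replacing each $h$ by $1-h$ exchanges $\Gamma_n$ with $\Gamma_n^-$ and preserves $\eRad_n$.

\begin{proposition}[Kingman, 1968]\label{prop:kingman}
Let $T$ preserve a probability measure, and let $W_n$ be random variables with $\sup_n\|W_n/n\|_\infty<\infty$ and $W_{n+k}\le W_n+W_k\circ T^n$. Then $W_n/n$ converges, almost surely and in mean, to a $T$-invariant limit with expectation $\inf_n\E W_n/n$.
\end{proposition}

As in Steele (1978), this applies to $n\Gamma_n$, $n\Gamma_n^-$ and $n\eRad_n$. Hence $\Gamma_n$, $\Gamma_n^-$ and $\eRad_n$ converge almost surely and in mean to the non-negative constants
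\[
\Gamma_\infty=\inf_n\E\Gamma_n,\qquad
\Gamma^-_\infty=\inf_n\E\Gamma^-_n,\qquad
\Rad_\infty=\inf_n\Rad_n .
\]
We will use two elementary facts.
\begin{itemize}
\item[(F1)] Deleting terms from a Rademacher sum cannot increase its expected supremum. This is Jensen's inequality in the deleted signs.
\item[(F2)] Deleting finitely many functions from an infinite class changes none of the three limits. For the first two, use the ergodic theorem. For the third, fix a retained $h_0$. Each deleted $h$ changes the supremum by at most $|\sum_t\xi_t(h-h_0)(Y_t)|$, whose mean is at most $\sqrt n$.
\end{itemize}

\subsection{Densities and Singular Dependence}\label{sec:densities}

\begin{definition}[Joint densities]
$\mathbf Y$ has \textbf{joint densities} if $\Law(Y_1^k)\ll\mu^k$ for every $k$.
\end{definition}

The choice of $\mu$ as reference measure loses nothing. A law that is absolutely continuous with respect to some product of $\sigma$-finite measures is also absolutely continuous with respect to the product of its own marginals. Indeed, it lives where all the marginal densities are positive, and there the two products are equivalent. In particular, Lebesgue densities suffice when $\Y=\mathbb R^p$.

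\begin{definition}[Singular coefficient]
For $m\ge1$, let $s(m)$ be the supremum of $\P((Y_{-l}^0,Y_m)\in N)$ over $l\ge0$ and over measurable sets $N$ that are null for $\Law(Y_{-l}^0)\otimes\mu$.
\end{definition}

In words, $s(m)$ is the best chance of confining $Y_m$ to a $\mu$-null set using finitely many observations made up to time $0$. By the remark above and induction on $k$, $\mathbf Y$ has joint densities if and only if $s(1)=0$. The $\beta$-mixing coefficient compares joint and product laws on all sets, null or not, so $s(m)\le\beta(m)$.

\subsection{Forecasters and Memory}

Following McDonald and Shalizi, we represent a forecaster by its sequence of losses $h=(h_t)_{t\ge1}$, with $h_t:\Y^t\to[0,1]$ measurable. For a countable family of forecasters, $\widehat R_n$ and $\eRad_n$ are defined with $h_t(Y_1^t)$ in place of $h(Y_t)$. The finite-history risk is $R_n(h)=\E\widehat R_n(h)$, and $\Gamma_n=\sup_h(R_n(h)-\widehat R_n(h))$.

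\begin{definition}[Memory]
The family has \textbf{memory $d$ within $\eta$} if for each $h$ there is a measurable $\bar h:\Y^{d+1}\to[0,1]$ with $|h_t(y_1^t)-\bar h(y_{t-d}^t)|\le\eta$ for all $t>d$ and all $y_1^t$. It has \textbf{fading memory} if for every $\eta>0$ this holds for some $d$.
\end{definition}

\section{Risk Bounds}\label{sec:results}

We begin with losses that depend on one observation, which may be a pair of covariate and response. Forecasters are treated in \S\ref{sec:forecast}.

\subsection{Limiting Rademacher Bounds}

Our main result is the following.

\begin{theorem}\label{thm:main}
For a stationary ergodic sequence $\mathbf Y$, the following are equivalent.
\begin{itemize}
\item[(a)] $\mathbf Y$ has joint densities.
\item[(b)] There are integers $k_n\to\infty$ and numbers $\epsilon_n\to0$, depending only on the law of $\mathbf Y$, such that
\[
\E\Gamma_n(\H)\le\Rad_{k_n}(\H)+\epsilon_n\qquad\text{for every $n$ and every class $\H$.}
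\]
\item[(c)] $\Gamma_\infty(\H)\le\Rad_\infty(\H)$ for every class $\H$.
\end{itemize}
\end{theorem}

Sufficiency of (a) will follow from a bound for arbitrary ergodic sequences. Write
\[
\Rad_{k,m}(\H)=\E\sup_{h\in\H}\frac2k\sum_{i=1}^k\xi_ih(Y_{im})
\]
for the complexity on $k$ observations spaced $m$ apart.

\begin{theorem}\label{thm:general}
For every stationary ergodic sequence and all $k,m\ge1$,
\[
\limsup_{n\to\infty}\ \sup_{\H}\big(\E\Gamma_n(\H)-\Rad_{k,m}(\H)\big)\le s(m),
\]
where the supremum is over all classes. Consequently $\Gamma_\infty\le m\Rad_\infty+s(m)$.
\end{theorem}

A ghost sample has two jobs. Its average loss, given the data, must reproduce the risk, and it must be exchangeable with the data one coordinate at a time. For a time series an independent copy does only the first. The tangent sequence of McDonald and Shalizi fails already at the first, since it reproduces the conditional risk.

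We use a ghost that stays close to the data. Fix increasing finite partitions $\mathcal P_r$ that generate the $\sigma$-field of $\Y$. The \textbf{local ghost} $\widetilde Y_t$ is drawn from $\mu$ conditioned on the cell of $\mathcal P_r$ containing $Y_t$, independently over $t$ given $\mathbf Y$. (Cells of measure zero are almost surely never visited.) Thus $\E[h(\widetilde Y_t)\mid\mathbf Y]=h^{(r)}(Y_t)$, where $h^{(r)}$ averages $h$ over each cell.

The local ghost does the first job when $n$ is large relative to $r$, by the ergodic theorem. Given densities, it does the second on $k$ observations when $r$ is large relative to $k$, by Lemma~\ref{lem:swap} below. Subadditivity lets us use the two sample sizes together.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $D_{n,r}=\sum_{C\in\mathcal P_r}|\mu(C)-\widehat R_n(\one_C)|$. Since $R(h)=R(h^{(r)})$,
\[
\Gamma_n\le D_{n,r}+\frac1n\sup_h\sum_{t=1}^n(h^{(r)}-h)(Y_t).
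\]
Split $\{1,\ldots,n\}$ into $m\lfloor n/(km)\rfloor$ progressions of $k$ terms with step $m$, leaving fewer than $km$ indices over. With $X_i=Y_{im}$, stationarity gives
\begin{equation}\label{eq:split}
\E\Gamma_n\le\E D_{n,r}+\frac{km}n+\frac1k\,\E\sup_h\sum_{i=1}^k(h^{(r)}-h)(X_i).
\end{equation}
Here we used that the last expectation is non-negative.

We next set aside the singular observations. For $2\le i\le k$, the Lebesgue decomposition gives a null set $N_i$ of $\Law(X_1^{i-1})\otimes\mu$ outside which $\Law(X_1^i)$ is absolutely continuous with respect to that product. Call $i$ \emph{good} if $i=1$ or $X_1^i\notin N_i$. Each index fails to be good with probability at most $s(m)$.

We claim that for every $G\subset\{1,\ldots,k\}$ and every $\mu^G$-null set $A$,
\begin{equation}\label{eq:good}
\P(X_G\in A\text{ and every index in $G$ is good})=0,
\end{equation}
where $X_G=(X_i)_{i\in G}$. This is clear for $|G|\le1$. Otherwise let $i=\max G$ and $G'=G\setminus\{i\}$. By Fubini's theorem, the section of $A$ at $x_{G'}$ is $\mu$-null for $\mu^{G'}$-almost every $x_{G'}$. By induction, the section at $X_{G'}$ is therefore almost surely null on the event that all of $G'$ is good. That event depends only on $X_1^{i-1}$. So the set
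\[
\{x_1^i:\ x_G\in A\text{ and all of $G'$ is good}\}
\]
is null for $\Law(X_1^{i-1})\otimes\mu$. Its part outside $N_i$ is then null for $\Law(X_1^i)$, which proves \eqref{eq:good}.

Let $B_G$ be the event that the set of good indices is exactly $G$. By \eqref{eq:good}, Lemma~\ref{lem:swap} applies to $X_G$ on $B_G$, with errors $\delta_{r,G}\to0$ that do not depend on $\H$. Hence
\begin{align*}
\E\one_{B_G}\sup_h\sum_{i\in G}(h^{(r)}-h)(X_i)
&\le\E\one_{B_G}\sup_h\sum_{i\in G}\big(h(\widetilde X_i)-h(X_i)\big)&&\text{(Jensen)}\\
&\le\E\one_{B_G}\sup_h\sum_{i\in G}\xi_i\big(h(\widetilde X_i)-h(X_i)\big)+2k\delta_{r,G}&&\text{(swap where $\xi_i=-1$)}\\
&\le2\,\E\one_{B_G}\sup_h\sum_{i\in G}\xi_ih(X_i)+4k\delta_{r,G}&&\text{(split, then swap all)}\\
&\le2\,\E\one_{B_G}\sup_h\sum_{i=1}^k\xi_ih(X_i)+4k\delta_{r,G}&&\text{(F1)}.
\end{align*}
Each term outside $G$ contributes at most $1$. Summing over $G$ and using \eqref{eq:split},
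\[
\E\Gamma_n\le\Rad_{k,m}+s(m)+4\sum_G\delta_{r,G}+\E D_{n,r}+\frac{km}n .
\]
The last three terms do not depend on $\H$. They vanish when we let $n\to\infty$ and then $r\to\infty$, which proves the first assertion. For the second, (F1) gives $\Rad_{k,m}\le m\Rad_{km}$, and we let $k\to\infty$.
\end{proof}

For necessity we must build a class that overfits as much as possible but cannot match every sign pattern. Singular dependence allows this. Some observations then confine a later one to a null set, and we can raise a function on that set at no cost to its mean.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under (a), $s(1)=0$. By Theorem~\ref{thm:general}, $e_{n,k}=\sup_\H(\E\Gamma_n-\Rad_k)_+$ tends to zero as $n\to\infty$ for each $k$. Choosing $k_n\to\infty$ slowly enough gives (b), with $\epsilon_n=e_{n,k_n}$. Taking limits in (b) gives (c).

Now suppose that (a) fails. Identify $\Y$ with a Borel subset of $[0,1]$. Let $D$ be the set of atoms of $\mu$, and put $c=\mu(D^c)$. Since $s(1)>0$, there are $k\ge2$ and a Borel set $N\subset[0,1]^k$ that is null for $\Law(Y_1^{k-1})\otimes\mu$ and has $\P(Y_1^k\in N)>0$. We shrink $N$ three times, keeping this probability positive.
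\begin{itemize}
\item Discarding a $\Law(Y_1^{k-1})$-null set of $x$, we make every section $N_x=\{y:(x,y)\in N\}$ $\mu$-null. In particular, no section contains an atom.
\item Since $D$ is countable, we may take $N\subset(F\cup D^c)^k$ for some finite $F\subset D$.
\item By inner regularity, we may take $N$ compact.
\end{itemize}
For compact $W\subset[0,1]$ define
\[
W^+=W\cup\bigcup_{x\in(W\cup F)^{k-1}}N_x,
\qquad
h_W=\tfrac12(\one_W+\one_{W^+})\one_{D^c}.
\]
The set $W^+$ is compact. Let $\H$ consist of the $h_W$ for which $W$ is a finite union of closed intervals with rational endpoints.

Given the sample, choose such sets $W_j$ decreasing to $w=\{Y_1,\ldots,Y_n\}$. Because $N$ is compact, $W_j^+$ decreases to $w^+$. The set $w^+\setminus D$ is a finite union of null sets, so $R(h_{W_j})\to0$. On the other hand, $h_{W_j}(Y_t)=\one_{D^c}(Y_t)$ for all $t\le n$. Hence $\Gamma_n^-\ge\widehat R_n(\one_{D^c})$, and $\Gamma_\infty^-\ge c$.

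For the complexity, every $W$ satisfies
\begin{equation}\label{eq:count}
\sum_{t=1}^k\xi_th_W(Y_t)\le\#\{t\le k:\xi_t=1,\ Y_t\notin D\},
\end{equation}
and the right side has mean $kc/2$. Suppose that $Y_1^k\in N$ and $\xi=(1,\ldots,1,-1)$. If some non-atom $Y_t$ with $t<k$ lies outside $W$, then $h_W(Y_t)\le\frac12$. If none does, then $Y_1^{k-1}\in(W\cup F)^{k-1}$, so $Y_k\in W^+\setminus D$ and $h_W(Y_k)\ge\frac12$. In both cases \eqref{eq:count} holds with $\frac12$ to spare. Therefore
\[
\Rad_\infty\le\Rad_k\le c-\frac{\P(Y_1^k\in N)}{k2^k}<c\le\Gamma_\infty^- ,
\]
and the class $\{1-h:h\in\H\}$ violates (c).
\end{proof}

Theorem~\ref{thm:general} also gives a criterion that covers $\beta$-mixing sequences and sequences with densities together.

\begin{corollary}\label{cor:singular}
If $\inf_ms(m)=0$ and $\Rad_\infty(\H)=0$, then $\sup_h|R(h)-\widehat R_n(h)|\to0$ almost surely.
\end{corollary}

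\subsection{Empirical and Two-Sided Bounds}

The limit $\Rad_\infty$ is estimated consistently by $\eRad_n$, which needs only the class and one sample path. Under densities this observable quantity determines the limiting uniform error up to a factor of four.

\begin{theorem}\label{thm:twosided}
If $\mathbf Y$ has joint densities, then for every class, almost surely,
\[
\frac14\lim_n\eRad_n(\H)\ \le\ \lim_n\sup_{h\in\H}|R(h)-\widehat R_n(h)|\ \le\ \lim_n\eRad_n(\H).
\]
Neither constant can be improved.
\end{theorem}

In particular, for each $\epsilon>0$, almost surely for all large $n$,
\begin{equation}\label{eq:empirical}
R(h)\le\widehat R_n(h)+\eRad_n(\H)+\epsilon\qquad\text{for all }h\in\H.
\end{equation}

\begin{corollary}[Vapnik--Chervonenkis criterion]\label{cor:vc}
If $\mathbf Y$ has joint densities, then $\sup_h|R(h)-\widehat R_n(h)|\to0$ almost surely if and only if $\Rad_\infty(\H)=0$. For a class of sets, this is equivalent to $n^{-1}\log\Delta_n\to0$ almost surely, where $\Delta_n$ is the number of distinct vectors $(h(Y_1),\ldots,h(Y_n))$.
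\end{corollary}

\subsection{Bounds for Forecasters}\label{sec:forecast}

Overlapping windows of a continuous-valued sequence share coordinates, so they never have joint densities. Memory therefore has a price, even in the limit.

\begin{theorem}\label{thm:forecast}
Let $\mathbf Y$ have joint densities, and let a countable family of forecasters have memory $d\ge1$ within $\eta$. Then, almost surely,
\[
\limsup_n\Gamma_n\le\sqrt{8d}\,\liminf_n\eRad_n+4\eta .
\]
The factor $\sqrt{8d}$ cannot be replaced by anything smaller than $\sqrt{d+1}$, even for i.i.d.\ data and $\eta=0$.
\end{theorem}

Applying this to both $h$ and $1-h$, and letting $\eta\to0$, gives a conclusion that needs no rate of forgetting.

\begin{corollary}\label{cor:fading}
If $\mathbf Y$ has joint densities, the forecasters have fading memory, and $\eRad_n\to0$ almost surely, then $\sup_h|R_n(h)-\widehat R_n(h)|\to0$ almost surely.
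\end{corollary}

Some restriction on memory is needed. For i.i.d.\ uniform data on $[0,1]$, the two loss sequences $h_t=\one\{Y_1\le\frac12\}$ and $1-h_t$ have $\Gamma_n=\frac12$ and $\eRad_n\le n^{-1/2}$.

\subsection{Symmetry of the Local Ghost}

It remains to justify the swaps. The idea is that a density is nearly constant on small boxes, so observations are nearly independent once their cells are known.

\begin{lemma}\label{lem:swap}
Let $X$ consist of $j$ distinct coordinates of $\mathbf Y$, and let $\widetilde X$ be their local ghosts for $\mathcal P_r$. Let $B$ be an event determined by $\mathbf Y$ such that $\P(B,\ X\in\cdot\,)\ll\mu^j$. There are numbers $\delta_r\to0$ such that
\[
\big|\E\one_B\Phi(X,\widetilde X)-\E\one_B\Phi(\pi(X,\widetilde X))\big|\le2\|\Phi\|_\infty\delta_r
\]
for every bounded measurable $\Phi$ and every map $\pi$ that exchanges $X_i$ with $\widetilde X_i$ on a fixed set of indices.
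\end{lemma}

\begin{proof}
Let $f$ be the density of $\P(B,\ X\in\cdot\,)$, and let $f_r$ be its $\mu^j$-conditional expectation given the cells of all $j$ coordinates. By martingale convergence, $\delta_r=\|f-f_r\|_{L^1(\mu^j)}\to0$.

Let $\lambda$ be the law of $j$ independent pairs, each formed by drawing a cell $C$ with probability $\mu(C)$ and then two independent points from $\mu(\cdot\mid C)$. On $B$, the pair $(X,\widetilde X)$ has law $f(x)\lambda(dx,d\tilde x)$. The measure $f_r(x)\lambda(dx,d\tilde x)$ is invariant under $\pi$, because $\lambda$ is invariant and swaps preserve cells. Replacing $f$ by $f_r$ changes each of the two expectations by at most $\|\Phi\|_\infty\delta_r$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We first compare our results with the known criteria for uniform convergence. We then describe sequences and forecasters to which they apply, and show that several natural strengthenings are false.

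\subsection{Relation to Earlier Work}

\begin{table}[ht]
\centering\small
\caption{Criteria for uniform convergence along a given stationary sequence.}\label{tab:compare}
\medskip
\begin{tabular}{llll}
\hline
Sequence & Reference & Condition on the class & Status\\
\hline
I.i.d. & Vapnik and Chervonenkis (1971, 1981) & Sample entropy & Exact\\
$\beta$-mixing & Nobel and Dembo (1993) & I.i.d.\ uniform law & Sufficient\\
$\beta$-mixing & Mohri and Rostamizadeh (2009) & Blocked Rademacher & Sufficient\\
Ergodic & Adams and Nobel (2010) & Finite VC dimension & Sufficient\\
Ergodic & van Handel (2013) & Universal Glivenko--Cantelli & Sufficient\\
Ergodic & Nobel (1995) & Sample entropy & Not sufficient\\
Ergodic, densities & This paper & Rademacher on the path & Exact\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:compare} summarizes the comparison. The closest work concerns the entropy criterion of Vapnik and Chervonenkis, which Steele (1978) and Talagrand (1987) refined for independent data. Steele showed that the discrepancy and the sample entropy converge for all ergodic sequences. Nobel (1995) showed that the entropy can then vanish while the discrepancy does not. Corollary~\ref{cor:vc} shows that every such example must have a singular finite-dimensional distribution. Peskir and Weber (1996) give necessary and sufficient conditions for general dynamical systems, such as eventual total boundedness in mean, but these are not complexities of the observed sample. We know of no earlier result that derives the entropy criterion from densities, or that characterizes the sequences satisfying \eqref{eq:sym} in the limit.

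A second line of work restricts the class and allows every ergodic sequence. Adams and Nobel (2010) treat countable VC classes, and van Handel (2013) treats separable universal Glivenko--Cantelli classes. Applying the ergodic theorem only to the cells of a finite partition, as we do in \eqref{eq:split}, is also a step in the argument of Adams and Nobel. Our results instead restrict the sequence and allow every class, including those whose error does not vanish. Theorem~\ref{thm:main}(b) is moreover uniform over classes. It gives, for example, one rate of convergence for all classes of a given VC dimension. Without densities this fails already in dimension one (see the proof of Proposition~\ref{prop:poly}).

Finite-sample bounds rest on quantitative assumptions. These include $\beta$-mixing rates (Yu, 1994; Mohri and Rostamizadeh, 2009) and Dobrushin-type conditions (Dagan et al., 2019; Chen, Liang and Wang, 2026). Our use of spaced observations comes from Yu's blocking method, and Theorem~\ref{thm:general} shows that in the limit only $s(m)$ need be paid for it. We obtain no universal rate, and none exists. In particular, slowly switching two-state chains also contradict the mixing-free finite-sample bounds stated in Lauer (2023).

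Finally, sequential complexities (Rakhlin, Sridharan and Tewari, 2015) control deviations from conditional risks for arbitrary sequences. Smoothed online learning (Haghtalab, Roughgarden and Shetty, 2021) recovers ordinary complexities by assuming a uniform bound on the conditional density of each observation. We assume no bound, and the conditional law given the infinite past may even be a point mass.

\subsection{Examples and Counterexamples}

A stationary real Gaussian sequence of positive variance is ergodic exactly when its spectral measure has no atoms (Maruyama, 1949). Its covariance matrices are then non-singular, so it has joint densities. This includes long memory of any strength. It also includes singular spectra, for which the remote past determines the whole future. Likewise, any stationary ergodic signal in $\mathbb R^p$ acquires joint densities when we add independent i.i.d.\ noise with a Lebesgue density, however small the noise.

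On the side of the forecaster, consider recursions $x_t=\phi(x_{t-1},Y_t)$ on a state space of diameter one. Suppose that each $\phi$ contracts in $x$ by a common factor $\lambda<1$, and that the loss at time $t$ is a function of $(x_{t-1},Y_t)$ that is $1$-Lipschitz in $x_{t-1}$. Restarting the recursion shows that the family has memory $d$ within $\lambda^d$, so Theorem~\ref{thm:forecast} and Corollary~\ref{cor:fading} apply.

The bound $\Gamma_\infty\le\Rad_\infty+s(1)$ can be an equality. Take i.i.d.\ uniform values and, independently, list each once or twice, so that in the stationary version a fraction $s$ of times are repeats. Then $s(1)=s$. For finite unions of rational intervals, $\Gamma_\infty=1$. Each distinct sample value contributes $1/n$ to $\eRad_n$, so $\Rad_\infty=1-s$.

One might hope to compute the complexity on an independent sample with the same marginal. Adams and Nobel (2013) showed that uniform laws do not transfer from independent to general ergodic sequences. Densities do not repair this, so the complexity must be measured on the dependent path.

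\begin{proposition}\label{prop:links}
There are a stationary ergodic sequence with joint densities and a class of sets such that $\Gamma_\infty=1$, although $\Rad_\infty=0$ for i.i.d.\ data with the same marginal.
\end{proposition}

Nor is it enough to have densities up to some finite order, and the effective sample size $k_n$ in Theorem~\ref{thm:main} can be forced to grow arbitrarily slowly.

\begin{proposition}\label{prop:poly}
(i) For each $j\ge1$ there are a stationary ergodic sequence with $\Law(Y_1^j)\ll\mu^j$ and a class of sets with $\Rad_\infty=0$ and $\Gamma_\infty=1$.

(ii) For any integers $k_n\to\infty$ with $1\le k_n\le n$, there is a stationary ergodic sequence with joint densities such that $\sup_\H(\E\Gamma_n(\H)-\Rad_{k_n}(\H))\to1$.
\end{proposition}

\subsection{Conclusion}

The ordinary Rademacher complexity of a stationary ergodic sequence does control generalization without mixing, provided that we pass to the limit and that the sequence has joint densities. For the inequality with its i.i.d.\ constant, densities are also necessary. We have not characterized the larger family of sequences for which $\Rad_\infty=0$ merely implies $\Gamma_\infty=0$. Corollary~\ref{cor:singular} gives a sufficient condition, Proposition~\ref{prop:poly} gives obstructions, and an exact description remains open.

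\appendix
\section{Remaining Proofs}

\begin{proof}[Proof of the inequalities in Theorem~\ref{thm:twosided}]
The middle limit is $\max(\Gamma_\infty,\Gamma_\infty^-)$. The upper bound is Theorem~\ref{thm:main} applied to $\H$ and to $\{1-h:h\in\H\}$.

For the lower bound, let $n$ be a multiple of $k$. Write $h=h^{(r)}+(h-h^{(r)})$ and split the sum of the second parts into blocks of length $k$:
\[
\tfrac12\Rad_n\le\frac1n\,\E\sup_h\sum_{t=1}^n\xi_th^{(r)}(Y_t)+\frac1k\,\E\sup_h\sum_{t=1}^k\xi_t(h-h^{(r)})(Y_t).
\]
The first supremum is at most $\sum_{C\in\mathcal P_r}|\sum_{t\le n}\xi_t\one_C(Y_t)|$, so the first term is at most $\sqrt{|\mathcal P_r|/n}$. By Jensen's inequality, replacing $h^{(r)}(Y_t)$ by $h(\widetilde Y_t)$ can only increase the second term.

Put $(U_t,V_t)=(Y_t,\widetilde Y_t)$ if $\xi_t=1$, and $(U_t,V_t)=(\widetilde Y_t,Y_t)$ otherwise. Then
\[
\xi_t\big(h(Y_t)-h(\widetilde Y_t)\big)=\big(h(U_t)-R(h)\big)+\big(R(h)-h(V_t)\big).
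\]
Given the signs, each of $U_1^k$ and $V_1^k$ arises from $Y_1^k$ by a swap. Lemma~\ref{lem:swap}, with $B$ the whole space, gives
\[
\tfrac12\Rad_n\le\sqrt{|\mathcal P_r|/n}+\E\Gamma_k^-+\E\Gamma_k+4\delta_r .
\]
Let $n$, then $r$, then $k$ tend to infinity. This gives $\Rad_\infty\le2(\Gamma_\infty+\Gamma_\infty^-)$, which implies the lower bound. Sharpness is proved below, after Proposition~\ref{prop:links}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
The first statement follows from Theorem~\ref{thm:twosided}. For sets, the finite-class maximal inequality gives $\eRad_n\le\sqrt{2\log\Delta_n/n}$. Conversely, let $v$ be the size of the largest shattered subset of the sample. Then $\eRad_n\ge v/n$ by (F1), while Sauer's lemma gives $\Delta_n\le\sum_{i\le v}\binom ni$. So $\eRad_n\to0$ forces $\log\Delta_n=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forecast}]
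Let $Z_t=Y_{t-d}^{t+d-1}$, which is again stationary and ergodic. To each forecaster attach the function
\[
H(Z_t)=\frac1d\sum_{j=0}^{d-1}\bar h(Y_{t+j-d}^{t+j}),
\]
and call the resulting class $\bar\H$. Since $|\widehat R_n(h)-n^{-1}\sum_{t\le n}H(Z_t)|\le\eta+2d/n$, we have $\limsup_n\Gamma_n\le\Gamma_\infty(\bar\H)+2\eta$.

The variables $Z_{-l}^0$ and $Z_{2d}$ depend on disjoint blocks of $\mathbf Y$. By \S\ref{sec:densities}, their joint law is absolutely continuous with respect to the product of their laws. So $s(2d)=0$ for $\mathbf Z$, and Theorem~\ref{thm:general} gives
\begin{equation}\label{eq:rho}
\limsup_n\Gamma_n\le\rho+2\eta,\qquad\rho=\inf_k\Rad_{k,2d}(\bar\H).
\end{equation}

For an integer $a$, put
\[
\hat\rho_k^{\,a}=\E_\xi\sup_H\frac2k\sum_{i=1}^k\xi_iH(Z_{a+2di}).
\]
By Proposition~\ref{prop:kingman} for the shift by $2d$, this converges almost surely to a variable $\rho^a$ with mean $\rho$, and $\rho^{a+2d}=\rho^a$. The average of $\rho^1,\ldots,\rho^{2d}$ is invariant under the unit shift, so it equals $\rho$ almost surely.

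We now compare one sign per block with one sign per observation, in the spirit of Maurer (2016). Fix $1\le a\le2d$ and let $k=\lfloor n/(2d)\rfloor-2$. The blocks $I_i=\{a+2di+j:0\le j<d\}$, for $1\le i\le k$, are disjoint and lie in $(d,n]$. Let $\zeta_i$ be the sign of $\sum_{t\in I_i}\xi_t$, with ties broken by independent fair coins. The $\zeta_i$ are independent fair signs. Moreover $\E[\xi_t\mid\zeta]$ is $\kappa\zeta_i$ for $t\in I_i$ and zero outside the blocks, where
\[
\kappa=d^{-1}\E|\xi_1+\cdots+\xi_d|\ge(2d)^{-1/2}
\]
by the sharp Khinchin inequality (Szarek, 1976). Jensen's inequality gives
\[
\frac n2\eRad_n\ge\kappa\,\E_\zeta\sup_h\sum_{i=1}^k\zeta_i\sum_{t\in I_i}h_t(Y_1^t)\ge\kappa dk\big(\tfrac12\hat\rho_k^{\,a}-\eta\big).
\]
Since $n/(dk)\to2$, we get $\rho^a\le\sqrt{8d}\liminf_n\eRad_n+2\eta$. Averaging over $a$ and using \eqref{eq:rho} proves the bound.

For the last assertion, let the $Y_t$ be i.i.d.\ uniform on $[0,1]$. Let $W$ range over finite unions of rational intervals, and put
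\[
h_t=1-\frac1{d+1}\sum_{j=0}^{\min(d,t-1)}\one_W(Y_{t-j}).
\]
Small neighborhoods of the sample give $\Gamma_n\to1$. In the Rademacher sum, the coefficient of each $\one_W(Y_u)$ is a sum of at most $d+1$ signs divided by $d+1$. Its positive part has mean at most $\frac12(d+1)^{-1/2}$. Hence $\eRad_n\le(d+1)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:links}]
We include two integer parameters, $L\ge1$ and $b\ge2$, for later use. The proposition needs only $L=1$.

\emph{The sequence.} For each level $i\ge L$ let $q_i=2^{i+b}$. Along each residue class of $t$ modulo $i$, let the labels $U_{t,i}$ form a stationary Markov chain on $\{1,\ldots,q_i\}$ that always jumps to a uniformly chosen different state. Take all these chains independent, and set
\[
Y_t=\big((U_{t-i,i},U_{t,i})\big)_{i\ge L}.
\]
Here $\Y$ is the product over levels of the sets of pairs of distinct labels, and $\mu$ is the product of the uniform laws.

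The chains are irreducible and aperiodic, so events involving finitely many labels become independent under long shifts. Thus $\mathbf Y$ is ergodic. At any level $i\ge k$, the times $1,\ldots,k$ use different chains and are independent. The levels below $k$ take finitely many values, each of positive $\mu$-measure. Hence $\mathbf Y$ has joint densities, and $Y_1,\ldots,Y_L$ are independent.

\emph{The class.} Say that two points are \emph{linked at level $i$} if, at that level, the second label of one is the first label of the other. They are \emph{linked} if this happens at some level. Then $Y_t$ and $Y_{t+i}$ are always linked at level $i$, for $i\ge L$. A draw from $\mu$ is linked to a given point at some level above $r$ with probability at most $\theta_r=\sum_{i>r}2/q_i=2^{1-r-b}$.

An \emph{$r$-cell} specifies the levels $L,\ldots,r$. A \emph{set of rank $r$} is a union of at most $r$ such cells, every two of which are linked at some level up to $r$. Let $\H$ contain the sets of all ranks $r\ge L$. There are finitely many of each rank, and those of rank $r$ have measure at most $r/q_r$. By (F2), $\Gamma_\infty=0$ for every stationary ergodic sequence with marginal $\mu$.

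Let $\omega_k$ be the size of the largest pairwise linked subset of $k$ independent draws from $\mu$. For any stationary ergodic sequence with marginal $\mu$ whose first $k$ terms are independent,
\begin{equation}\label{eq:clique}
\Gamma_\infty^-\le\E\omega_k/k .
\end{equation}
To see this, discard the sets of rank at most $r$ by (F2), and bound $\Gamma^-_\infty$ by $\E\Gamma_k^-$ for the remaining class. With probability tending to one as $r\to\infty$, the $k$ points lie in different $r$-cells. The points covered by any one remaining set are then pairwise linked.

\emph{Independent data.} Let $M_r$ be the number of $r$-cells. Condition on the $r$-cells of $j$ independent draws and on the first point in each occupied cell. Two points in the same $r$-cell cannot be linked at a level up to $r$, because the two labels of a pair differ. So each of the other points is linked to the first point of its cell with probability at most $\theta_r$, independently. All $j$ points are therefore pairwise linked with probability at most $\theta_r^{j-M_r}$. For $\alpha>0$ this gives
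\[
\P(\omega_k\ge\alpha k)\le2^k\theta_r^{\alpha k-M_r},
\]
which tends to zero with $k$ once $\theta_r^\alpha<\frac12$. By \eqref{eq:clique}, $\Gamma_\infty^-=0$ for i.i.d.\ data. The lower bound in Theorem~\ref{thm:twosided} then gives $\Rad_\infty=0$ for such data.

\emph{Dependent data.} The points $Y_1,\ldots,Y_n$ are almost surely distinct. Let $T\subset\{1,\ldots,n\}$ have all gaps at least $L$. For large $r$, the $r$-cells of the $Y_t$ with $t\in T$ form a set of rank $r$ that contains no other sample point. Its measure tends to zero with $r$. When $L=1$ we may take $T=\{1,\ldots,n\}$, so $\Gamma_\infty^-=1$. Passing to complements proves the proposition.
\end{proof}

\begin{proof}[Proof of sharpness in Theorem~\ref{thm:twosided}]
For i.i.d.\ uniform data and finite unions of rational intervals, the error and the complexity both equal $1$. So the upper bound is attained.

For the lower bound, use the preceding construction with general $L$. Build $T$ greedily, each time taking the next index with $\xi_t=1$ that is at least $L$ after the previous choice. The gaps are i.i.d.\ with mean $L+1$, so $\Rad_\infty\ge2/(L+1)$. On the other hand, $\Gamma_\infty=0$, and \eqref{eq:clique} with $k=L$ gives
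\[
\Gamma_\infty^-\le\frac1L+\binom L2\theta_{L-1}.
\]
The class $\{\frac12(1+h-h'):h,h'\in\H\}$ has the same complexity as $\H$, and its limiting uniform error is $\frac12(\Gamma_\infty+\Gamma_\infty^-)$. Letting $b\to\infty$ and then $L\to\infty$ brings the ratio of error to complexity down to $\frac14$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
We adapt the polynomial construction of Joffe (1974). Fix positive integers $j_i$. At level $i\ge1$, work over the field with $2^i$ elements. Let $p_{t,i}$ be a stationary Markov chain of polynomials of degree less than $j_i$. At each step it is redrawn uniformly with probability $2^{-i}$, and otherwise it stays fixed. Let the $u_{t,i}$ be independent uniform field elements. With all these ingredients independent, set
\[
Y_t=\big((u_{t,i},\,p_{t,i}(u_{t,i}))\big)_{i\ge1}.
\]
As before, $\mathbf Y$ is ergodic and $\mu$ is a product of uniform laws.

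Suppose that $j_i\ge k$ for all $i>r$. Given $k$ distinct arguments at such a level, the $k$ values are independent and uniform. So on the event that $u_{1,i},\ldots,u_{k,i}$ are distinct for every $i>r$, the levels above $r$ have the same restricted law as under $\mu^k$. The other levels take finitely many values, each of positive $\mu$-measure, and the probability of the event tends to one with $r$. Hence $\Law(Y_1^k)\ll\mu^k$ whenever $k\le\liminf_ij_i$.

Let $\H_i$ consist of the sets on which level $i$ lies on the graph of a given polynomial of degree less than $j_i$. Each has measure $2^{-i}$. Let $E_{n,i}$ be the event that $u_{1,i},\ldots,u_{n,i}$ are distinct and $p_{1,i}=\cdots=p_{n,i}$. Then $\P(E_{n,i}^c)\le n^22^{-i}$. On $E_{n,i}$, one set of $\H_i$ covers the whole sample, and every other covers fewer than $j_i$ sample points. So on this event, for $k\le n$,
\begin{equation}\label{eq:poly}
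\Gamma_n^-(\H_i)=1-2^{-i},\qquad
\sup_{h\in\H_i}\sum_{t=1}^k\xi_th(Y_t)\le j_i+\Big|\sum_{t=1}^k\xi_t\Big| .
\end{equation}

For (i), take $j_i=j$ and $\H=\bigcup_i\H_i$. By the Borel--Cantelli lemma, $\Gamma_n^-=1$ almost surely. Discarding the levels up to $r$ by (F2) and using \eqref{eq:poly},
\[
\Rad_\infty\le\frac{2(j+\sqrt n)}n+2n^22^{-r}.
\]
Letting $r\to\infty$ and then $n\to\infty$ gives $\Rad_\infty=0$. When $j=1$, each $\H_i$ consists of disjoint sets and has VC dimension one, yet $\sup_i\E\Gamma_n^-(\H_i)=1$ for every $n$.

For (ii), take $j_i=\lceil\sqrt{k_i}\rceil$, so that $\mathbf Y$ has joint densities. By \eqref{eq:poly} with $i=n$, we have $\E\Gamma_n^-(\H_n)\to1$ and $\Rad_{k_n}(\H_n)\to0$. In both parts, passing to complements turns $\Gamma^-$ into $\Gamma$.
\end{proof}

\end{document}
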